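# Assortment Planning with Sponsored Products under Partial Browsing: Tight Approximation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertisers pay for positions because customers do not look at all of them. We study assortment planning with mandatory sponsored products when each customer views a random subset of $k$ positions and then follows the multinomial logit (MNL) model. Let $A$ bound the sponsored weight that one customer can view, relative to the no-purchase weight, and let $a=2+A$.

Suppose that each product is displayed at most once, that organic products obey a matroid or knapsack constraint, and that position effects are polynomially bounded in $k$. For every fixed $A$, the best polynomial-time approximation factor is then $\Theta(a\log k/\log a)$, with absolute constants, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Suppose instead that organic products are unconstrained, have position-independent weights and may be repeated, and that each customer views at most $\Delta$ organic positions. We achieve the factor $O(\log\Delta/(\log\log\Delta)^2)$ whenever $A\le\sqrt{\log\Delta}$. Under the same complexity assumption, this is optimal for every large constant $\Delta$, even without sponsored products. Thus the placement problem of El Housni and Udwani has no constant-factor approximation under MNL, although their logarithmic factor can be improved. For general random utility models and large constant $\Delta$, we show that their factor $O(\log\Delta)$ is optimal unless $\mathrm P=\mathrm{NP}$.

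## 1. Introduction

A page on a retail platform mixes organic products, which the platform chooses freely, with sponsored products, which it has agreed to show. Tang et al. (2024) modeled this decision under MNL choice, with each sponsored product restricted to its own set of valid positions. They solved the basic problem exactly using the linear program of Davis et al. (2013). They also gave constant-factor approximations under knapsack and partition matroid constraints on the organic products.

In their model every customer views the whole page. On a real page, different customers view different rows, carousels and tabs. A product placed for one group is also seen by parts of other groups, where it may divert a more profitable sale. Sponsored products have the same effect, and the platform cannot remove them. This raises the following question.

*How much of the optimal revenue can a platform secure efficiently when sponsored products are mandatory and customers view only part of the page?*

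Earlier work on partial browsing treats organic products. When the viewed sets are nested, Gallego et al. (2020) give a constant factor under a distributional assumption, and Aouad and Segev (2021) give an approximation scheme for MNL. Barre et al. (2023) study mandatory display across a stream of customers, each of whom sees a whole assortment.

The closest work is El Housni and Udwani (2023). They allow arbitrary browsing and repeated products. Given an oracle for cardinality-constrained assortment optimization, they obtain a factor $O(\log\Delta)$, where $\Delta\le k$ bounds the number of positions viewed. They show that the analysis of their algorithm is tight, but their computational lower bound is $e/(e-1)$ and uses a mixture of MNL models. To our knowledge, it was open whether a constant factor is possible, even for MNL.

We determine the best factor, up to absolute constants, in three settings. Here $a=2+A$, where $A$ is the ad load defined in Section 2.

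| Setting | Best factor | Scope of the lower bound |
|---|---|---|
| MNL; single display; matroid or knapsack constraint; polynomially bounded position effects (Theorems 1, 2) | $\Theta\!\left(\dfrac{a\log k}{\log a}\right)$ | every fixed $A$, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| MNL; repeated display; no organic constraint or position effects; $A\le\sqrt{\log\Delta}$ (Theorems 3, 4) | $\Theta\!\left(\dfrac{\log\Delta}{(\log\log\Delta)^2}\right)$ | every large constant $\Delta$, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Random utility with an exact oracle; repeated display; no sponsored products (Theorem 5) | $\Theta(\log\Delta)$ | every large constant $\Delta$, if $\mathrm P\ne\mathrm{NP}$ |

The upper bound in the last row is due to El Housni and Udwani. The first two rows show that the display rule determines the computational cost of sponsorship. Under single display, ads multiply the loss by $a/\log a$. Under repeated display, a moderate ad load does not change its order.

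Several ingredients come from earlier work. Our first algorithm separates sponsored from organic revenue and uses a truncated submodular objective, as in Tang et al. (2024), who adapt the truncation from El Housni and Topaloglu (2023). Random replication of a small assortment appears in El Housni and Udwani (2023). Geometric levels of equal total value are standard in hardness proofs for unique coverage and pricing (Demaine et al. 2008, Briest 2008, Chalermsook et al. 2012). Testing labels against a random subset goes back to reductions for set cover (Lund and Yannakakis 1994).

The main new ingredients are two. The first is a browsing test whose strength grows with the distance between two price levels, which avoids $\log\log k$ losses in Theorem 2. The second is a catalog pruned by price and by weight at once, which leads to the two $\log\log\Delta$ savings in Theorem 3.

## 2. Preliminaries and Problem Statement

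Let $\mathcal S$ and $\mathcal O$ be the sets of sponsored and organic products. Product $i$ has revenue $r_i\ge0$, which we also call its price. The $k$ positions are divided into organic positions $\mathcal P$ and reserved positions $\mathcal R$, with $|\mathcal R|=|\mathcal S|$. Logarithms are to base two unless indicated.

### 2.1 Choice model

Product $i$ has weight $w(i,t)\ge0$ in position $t$, and the no-purchase option has weight $1$. A customer views a random set $L$ of positions. The distribution of $L$ is given as an explicit list and does not depend on the plan. For a plan $\pi$, regarded as a set of product–position pairs, define

$$
f_L(\pi)=\frac{\sum_{(i,t)\in\pi,\ t\in L}r_i\,w(i,t)}{1+\sum_{(i,t)\in\pi,\ t\in L}w(i,t)},\qquad f(\pi)=\mathbb E[f_L(\pi)].
$$

Organic weights are positive. We measure *position effects* by the largest ratio $\kappa=\max w(i,t)/w(i,t')$ over $i\in\mathcal O$ and $t,t'\in\mathcal P$.

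### 2.2 Feasible plan

Each sponsored product $i$ has a set $\mathcal R_i\subseteq\mathcal R$ of valid positions. A feasible plan matches every sponsored product to a valid position, and we assume that such a matching exists. It also matches some organic products to organic positions. The set of these organic products must belong to a downward-closed family $\mathcal I$. Organic positions may stay empty.

An instance has *ad load* at most $A$ if no customer views sponsored weight above $A$ under any feasible plan. Throughout, $a=2+A$. An instance has *depth* at most $\Delta$ if $|L\cap\mathcal P|\le\Delta$ always. We take $\Delta\ge2$.

### 2.3 Problem formulation

> **P.0** $\quad\max f(\pi)$ subject to $\pi$ being feasible.

When $L$ always contains every position, this is the constrained problem of Tang et al. (2024). An algorithm has *factor* $\gamma$ if its expected revenue is at least $1/\gamma$ times the optimum. Constants in asymptotic notation are absolute.

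## 3. Optimal Approximation Algorithm

Discard every organic product $i$ with $\{i\}\notin\mathcal I$. Let $\mathcal M$ be the family of feasible organic matchings. Suppose that we can maximize a monotone submodular function over $\mathcal M$ to within a fraction $\beta$ of the optimum.

If $\mathcal I$ is a matroid, then $\mathcal M$ is an intersection of two matroids, and $\beta=1/3$ is available (Fisher et al. 1978). If $\mathcal I$ is a knapsack constraint, then $\mathcal M$ is given by two partition matroids and a knapsack, and a constant $\beta$ is available (Badanidiyuru and Vondrák 2014).

Let $\pi^*$ be optimal, with organic part $X^*$. Let $R_L$ be the revenue from customer $L$ when only $X^*$ is displayed, and put $q_t=\Pr[t\in L]$. Dropping terms from denominators gives

$$
f(\pi^*)\le\underbrace{\sum_{(i,t)\in\pi^*,\ i\in\mathcal S}q_t\,r_i\,w(i,t)}_{\text{part I}}+\underbrace{\mathbb E[R_L]}_{\text{part II}}. \tag{1}
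$$

**Candidate assortment I.** Compute a valid sponsored matching that maximizes $\sum q_tr_iw(i,t)$, and display no organic products. Every denominator is at most $a$, so this plan $\pi^{I}$ satisfies

$$
\text{part I}\le a\,f(\pi^I). \tag{2}
$$

All later candidates use the same sponsored matching.

**Candidate assortment II.** Let

$$
\xi=\max_{i\in\mathcal O,\ t\in\mathcal P}\frac{r_iw(i,t)}{1+w(i,t)}.
$$

We may assume that $\xi>0$, since otherwise part II vanishes. Note that $R_L\le k\xi$. The plan $\pi^{II}$ places a product attaining $\xi$ in the most frequently viewed organic position.

**Lemma 1.** *Customers with $R_L<\xi/(\kappa k)$ contribute at most $af(\pi^{II})$ to part II.*

*Proof:* Let $q=\max_{t\in\mathcal P}q_t$. Moving the product reduces its weight by at most a factor $\kappa$, so $f(\pi^{II})\ge q\xi/(a\kappa)$. A customer views some organic position with probability at most $kq$. The contribution in question is therefore at most $q\xi/\kappa$. $\Box$

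**Candidate assortments III.** For $\tau>0$, define the monotone submodular function

$$
g_\tau(X)=\mathbb E\min\Big\{\tau,\ \frac1a\sum_{(i,t)\in X:\ t\in L,\ r_i\ge\tau}r_iw(i,t)\Big\}.
$$

Maximize it approximately over $\mathcal M$, and delete all products of price below $\tau$. Call the resulting plan $\pi^\tau$.

**Lemma 2.** *Customers with $2\tau\le R_L<2a\tau$ contribute at most $(4a/\beta)f(\pi^\tau)$ to part II.*

*Proof:* Suppose that the organic products viewed under $\pi^\tau$ have $\sum r_iw(i,t)=N$. Their weight is at most $N/\tau$, so the customer yields at least

$$
\frac{N}{a+N/\tau}\ge\frac12\min\{\tau,N/a\}.
$$

Hence $f(\pi^\tau)\ge\beta g_\tau(X^*)/2$.

Now let $2\tau\le R_L<2a\tau$. Products priced below $\tau$ account for at most $\tau\le R_L/2$ of $R_L$. The remaining viewed products of $X^*$ therefore have $\sum r_iw(i,t)\ge R_L/2$. This customer's term in $g_\tau(X^*)$ is at least $\min\{\tau,R_L/(2a)\}=R_L/(2a)$. $\Box$

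**Putting it all together.** Use the thresholds $\tau=a^j\xi/(2\kappa k)$ for $0\le j\le\lfloor\log_a(\kappa k^2)\rfloor$. The intervals in Lemma 2 then cover $[\xi/(\kappa k),k\xi]$. Return the best candidate. Inequalities (1) and (2), with Lemmas 1 and 2, give the following.

**Theorem 1.** *P.0 has a polynomial-time algorithm with factor*

$$
2a+\frac{4a}{\beta}\big(1+\log_a(\kappa k^2)\big).
$$

*For matroid or knapsack constraints, this is $O\big(a+a\log(\kappa k)/\log a\big)$.*

## 4. A Matching Lower Bound

A *label cover* instance consists of a bipartite multigraph $(V,U,E)$, an alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda$ satisfies $e=(v,u)$ if $\varphi_e(\lambda(v))=\lambda(u)$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by a labeling.

**Fact 1** (Dinur and Steurer 2014, Corollary 1.4). *For every constant $c>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log n)^{-c}$ on instances of size $n$ with $|\Sigma|\le n$.*

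### 4.1 Layers and scans

A *layer of multiplicity $m$* has $m\deg(v)$ *blocks* belonging to each $v\in V$, and thus $m|E|$ blocks in total. Each block has one *cell* for every label in $\Sigma$.

A *random center* is the endpoint $u\in U$ of a uniformly random edge. A *probe* at $u$ chooses a uniformly random edge $e=(v,u)$ at $u$, and then a uniformly random block belonging to $v$. Under this probe, cell $\sigma$ of the block *projects* to $\varphi_e(\sigma)$. A probe at a random center lands on a uniformly random block. Given $u$, it lands on any fixed block with probability at most $1/m$.

A *marking* selects at most one cell in each block. If $\lambda$ satisfies every edge, the *honest marking* selects cell $\lambda(v)$ in every block of $v$.

For any marking, let $\alpha_\sigma(u)$ be the probability that a probe at $u$ lands on a block whose marked cell projects to $\sigma$. Then

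$$
\mathbb E_u\max_\sigma\alpha_\sigma(u)\le\mathrm{val}. \tag{3}
$$

To see this, label each $u$ by a maximizer. Label each $v$ by the marked cell of a random block of $v$, or arbitrarily if that block is unmarked. The expected fraction of satisfied edges is at least the left side of (3).

For an integer $z\ge16$, a *$z$-scan* of a layer consists of $z^2$ independent rounds. In each round the customer does the following.

1. She draws a random center $u$.
2. She draws $T\subseteq\Sigma$, including each label independently with probability $z^{-3}$.
3. She makes $z^6$ independent probes at $u$. In each probed block she views the cells that project into $T$.

A scan thus makes $z^8$ probes, each uniformly distributed over the blocks.

**Lemma 3.** *Consider a $z$-scan of a layer of multiplicity $m\ge z^6$.*

*(a) Under the honest marking, it views a marked cell with probability at most $1/z$.*

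*(b) Suppose that $\mathrm{val}\le z^{-7}$ and that at least a $1/z$ fraction of the blocks are marked. Then it views at least $z$ distinct marked cells, except with probability at most $16/z$.*

*Proof:* Under the honest marking, a round views a marked cell only if $\lambda(u)\in T$. A union bound proves (a).

For (b), let $\alpha(u)=\sum_\sigma\alpha_\sigma(u)$. Since $\mathbb E\alpha(u)\ge1/z$, we have $\alpha(u)\ge1/(2z)$ with probability at least $1/(2z)$. By (3) and Markov's inequality, $\max_\sigma\alpha_\sigma(u)>z^{-4}/16$ has probability at most $16z^{-3}\le1/(4z)$. So, with probability at least $1/(4z)$,

$$
\alpha(u)\ge\frac1{2z}\qquad\text{and}\qquad\max_\sigma\alpha_\sigma(u)\le\frac{z^{-4}}{16}.
$$

Fix such a center, and put $Y=\sum_{\sigma\in T}\alpha_\sigma(u)$. Then $\mathbb EY\ge z^{-4}/2$ and

$$
\operatorname{Var}Y\le\frac{z^{-4}}{16}\,\mathbb EY\le\frac{(\mathbb EY)^2}{8}.
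$$

By Chebyshev's inequality, $Y\ge z^{-4}/4$ with probability at least $1/2$.

Fix such a set $T$. While fewer than $z$ marked cells have been found, each probe finds a new one with probability at least $Y-z/m\ge z^{-4}/8$. The expected number of probes needed to find $z$ of them is at most $8z^5\le z^6/2$. Hence $z^6$ probes suffice with probability at least $1/2$.

Each round therefore succeeds with probability at least $1/(16z)$. All rounds fail with probability at most $e^{-z/16}\le16/z$. $\Box$

### 4.2 The sponsored products

Let $D=\lfloor A\rfloor$. If $D=0$, we use no sponsored products. Otherwise, take a layer of multiplicity $D^3$ in which every cell is a reserved position. Each block has one sponsored product of weight $1$ and $|\Sigma|-1$ of weight $0$. All have price $0$, and their valid positions are the cells of that block.

The customer draws a random center and a uniformly random subset $T\subseteq\Sigma$. She makes $D$ independent probes at that center and views the cells that project into $T$. The ad load is at most $D\le A$. Let $H$ be $1$ plus the sponsored weight that she views.

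**Lemma 4.** *If $\mathrm{val}=1$, some sponsored matching has $\Pr[H=1]\ge1/2$. If $\mathrm{val}\le a^{-3}$, every sponsored matching has $\mathbb E[1/H]\le12/a$.*

*Proof:* The case $D=0$ is immediate. Otherwise, the products of weight $1$ mark one cell in every block. Under the honest marking, $H=1$ whenever $\lambda(u)\notin T$.

Suppose that $\mathrm{val}\le a^{-3}$. By (3), the marked cells of two given probes have the same projection with probability $\mathbb E_u\sum_\sigma\alpha_\sigma(u)^2\le D^{-3}$. The two probes hit the same block with probability at most $D^{-3}$. Thus, except with probability $1/D$, all blocks and all projections are distinct. In that case $H-1$ is binomial with parameters $D$ and $1/2$. Therefore

$$
\mathbb E[1/H]\le\frac1D+\frac2{D+1}\le\frac{12}a.\qquad\Box
$$

### 4.3 The organic products

Fix $A$, and take a label cover instance of large size $n$. Set

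$$
b=8\lceil a\rceil,\qquad Q=b^9,\qquad K=\lceil\log n\rceil,\qquad s^*=\lceil\log K\rceil,
$$

$$
z^*=b^{18s^*},\qquad z_d=\min\{b^d,z^*\}.
$$

Since $z^*$ is polylogarithmic in $n$, Fact 1 makes it NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(z^*)^{-7}$.

For $j=1,\dots,K$, create a layer of multiplicity $(z^*)^6(2Q)^{K-j}$ in which every cell is one organic position. Let $n_j$ be its number of blocks. Create $n_j$ organic products of *level $j$*, each with price $Q^j$ and weight $1$. Any organic product may occupy any organic position, and $\mathcal I=2^{\mathcal O}$.

A customer has level $\ell\in\{1,\dots,K\}$ with probability proportional to $Q^{-\ell}$. She independently views:

- all cells of one uniformly random block of layer $\ell$;
- the cells of a $z_d$-scan of layer $\ell-d$, for each $1\le d<\ell$;
- reserved positions as in Section 4.2.

Let $F_\ell$ be $Q^{-\ell}$ times her expected revenue given $\ell$. Then $f(\pi)$ is a fixed multiple of $\sum_\ell F_\ell$.

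**Lemma 5.** *If $\mathrm{val}=1$, some plan has $\sum_\ell F_\ell\ge K/8$.*

*Proof:* Put the level-$j$ products in the honestly marked cells of layer $j$, and use the sponsored matching of Lemma 4. By Lemma 3(a), a customer's scans meet a product with probability at most

$$
\sum_d\frac1{z_d}\le\frac1{15}+\frac K{z^*}\le\frac12.
$$

So, with probability at least $1/4$, the only product of positive weight that she views is one product of her own level. She then yields $Q^\ell/2$. $\Box$

**Lemma 6.** *If $\mathrm{val}\le(z^*)^{-7}$, every plan has $\sum_\ell F_\ell=O(1/a)$.*

*Proof:* Fix a plan and a customer level $\ell$. Her denominator is $H+Z$, where $Z$ counts the organic products that she views. For $d\ge0$, let $N_{i,d}$ be the total price of the level-$i$ products that she views in layer $\ell-d$. Each position of that layer is viewed with probability at most $b^{8d}/n_{\ell-d}$. Hence

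$$
Q^{-\ell}\,\mathbb EN_{i,d}\le Q^{i-\ell}\,b^{8d}\,\frac{n_i}{n_{\ell-d}}=2^{\ell-i}(2b)^{-d}. \tag{4}
$$

Fix an integer $0\le s\le s^*$. Call a product of level $i$ *cheap* if $i<\ell-s$, *expensive* if $i>\ell+s$, and *near* otherwise.

Cheap products contribute at most $Q^{-s-1}\le2^{-s}/a$ to $F_\ell$, because she buys at most one product. The variable $H$ is independent of her organic views. By (4) and Lemma 4, expensive products therefore contribute at most $24\cdot2^{-s}/a$. When $s=0$, the same argument bounds the contribution of near products by $24/a$. Thus

$$
F_\ell\le49/a\quad\text{for every }\ell. \tag{5}
$$

Now let $s\ge1$. Let $j_s$ be the first layer in which at least a $b^{-18s}$ fraction of the blocks are nonempty, with $j_s=\infty$ if there is none. We bound the contribution of near products in two cases.

*Case 1: $\ell<j_s$.* By (4), the layers at distance $d>s$ contribute at most

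$$
2^{s+1}\sum_{d>s}(2b)^{-d}\le2b^{-s-1}.
$$

In the layers at distance $d\le s$, she visits at most $2b^{8s}$ uniformly distributed blocks. One of them is nonempty with probability at most $2b^{-10s}$. Near products have price at most $Q^\ell b^{9s}$, so these layers contribute at most $2b^{-s}$. The total is at most $3b^{-s}$.

*Case 2: $\ell\ge j_s+18s$.* She performs a $z$-scan of layer $j_s$ with $b^{18s}\le z\le z^*$. Mark one occupied cell in every nonempty block of that layer. By Lemma 3(b), $Z\ge z$ except with probability $16/z$. We use (4) when $Z\ge z$, and the largest near price otherwise. The contribution is at most

$$
\frac{2^{s+2}}z+\frac{16b^{9s}}z\le3b^{-s}.
$$

Since $3b^{-s}\le2^{-s}/a$, all but at most $18s$ levels satisfy $F_\ell\le49\cdot2^{-s}/a$. Group the levels by the first $s$ for which this inequality fails. Together with (5), this gives

$$
\sum_\ell F_\ell\le\frac{49}a\Big(\sum_{s=1}^{s^*}18s\,2^{1-s}+K2^{-s^*}\Big)=O(1/a).\qquad\Box
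$$

**Putting it all together.** Lemmas 5 and 6 give a gap of $\Omega(aK)$. The construction has $\log k=O(K\log a)$, so $k$ is polynomial in $n$ for fixed $A$.

It remains to make the browsing distribution explicit. All prices, and the number of organic products, are at most $k$. By Lemma 9 in the appendix, $\mathrm{poly}(k,a)$ samples preserve $\sum_\ell F_\ell$ to within $1/a$ for all plans, with probability $0.99$. This proves the following.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every fixed $A\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for P.0 with ad load at most $A$ has factor $c\,a\log k/\log a$ for all large $k$. This holds even when $\mathcal I=2^{\mathcal O}$ and every organic weight equals $1$. For $A=0$, no sponsored products are needed.*

## 5. Extension: Allowing Repeated Organic Products

The reduction above relies on a limited supply of expensive products. We now let an organic product occupy several positions. Organic weights $w_i$ are position-independent, and there is no constraint $\mathcal I$. For an organic placement $X$, let $X(L)$ be the set of distinct products in the positions of $L$. Each of them enters $f_L$ once.

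> **P.1** $\quad\max f(\pi)$ subject to a valid sponsored matching and at most one product per organic position.

With $\mathcal S=\emptyset$, this is the placement problem of El Housni and Udwani (2023) under MNL.

### 5.1 Approximation algorithm for P.1

Inequalities (1) and (2) remain valid, so it suffices to approximate $\mathbb E[R_L]$. Every candidate below uses the sponsored matching of $\pi^I$.

Let $\Lambda=\log\Delta$, and fix an integer $B\ge2$. Discard organic products of price zero. Call a product *heavy* if $w_i>1/B$. Call a remaining product *light* if $w_i\le1/\Delta$, and *medium* otherwise. Then

$$
R_L\le R_L^{\rm heavy}+R_L^{\rm light}+R_L^{\rm med},
$$

where each term is the revenue when only that part of $X^*$ is displayed. We will use the function

$$
N(X)=\mathbb E\sum_{i\in X(L)}r_iw_i.
$$

It is a weighted coverage function of the product–position pairs. The greedy algorithm therefore maximizes it within a factor $2$ over the placements of any given set of products (Fisher et al. 1978).

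**Heavy and light products.** Displaying the most expensive heavy product in every organic position earns at least $\mathbb ER_L^{\rm heavy}/(aB)$. When only light products are used, every denominator is at most $a$. The greedy placement of light products thus earns at least $\mathbb ER_L^{\rm light}/(2a)$.

**Medium products, Step 1: a catalog of small weight.** The *price class* of $i$ is $\lfloor\log r_i\rfloor$. Its *weight group* is the integer $g\ge1$ with $B^{-g-1}<w_i\le B^{-g}$. There are at most $\Lambda/\log B$ weight groups.

Process the medium products by decreasing price class, and within a class by decreasing weight. Reject a product if the products already accepted from its price class, or those already accepted from its weight group, have total weight at least $1/B$. Otherwise accept it. Let $C$ be the set of accepted products.

Each price class and each weight group has weight at most $2/B\le1$ in $C$. In particular,

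$$
w(C)\le\frac{2\Lambda}{B\log B}. \tag{6}
$$

For a rejected product $i$, let $C_i\subseteq C$ be a set that caused its rejection. Then

$$
w(C_i)\ge1/B,\qquad\text{and}\qquad r_j\ge r_i/2,\quad w_j\ge w_i/B\quad\text{for all }j\in C_i. \tag{7}
$$

**Lemma 7.** *Some placement $X'$ of products from $C$ has $N(X')\ge\mathbb ER_L^{\rm med}/(32B)$.*

*Proof:* Start with the medium part of $X^*$. Independently for each rejected product $i$, draw $j\in C_i$ with probability proportional to $w_j$, and replace $i$ by $j$ everywhere. Fix $L$, and write $R=R_L^{\rm med}$. It suffices to show that $N_L=\sum_{j\in X'(L)}r_jw_j$ has expectation at least $R/(32B)$.

The originally viewed medium products of price at least $R/2$ have $\sum r_iw_i\ge R/2$. If the accepted ones contribute at least $R/4$, we are done. Otherwise the rejected ones contribute at least $R/4$. Reveal their replacements one at a time. By (7), each replacement has price at least $R/4$.

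Suppose that, with probability at least $1/2$, the distinct replacements reach total weight $1/(2B)$. Then $\mathbb EN_L\ge R/(16B)$.

Otherwise, before each step, the weight revealed so far is below $1/(2B)$ with probability at least $1/2$. Given this event, (7) shows that the replacement of $i$ is new with probability at least $1/2$. A new replacement adds at least $r_iw_i/(2B)$. Summing over the steps gives

$$
\mathbb EN_L\ge\frac14\cdot\frac R4\cdot\frac1{2B}=\frac R{32B}.\qquad\Box
$$

Let $X$ be the greedy placement of products from $C$. By Lemma 7,

$$
\mathbb ER_L^{\rm med}\le64B\,N(X). \tag{8}
$$

**Step 2: keeping a few price ranges.** Group the price classes of $C$, in increasing order, into consecutive *buckets*. Close a bucket as soon as its weight reaches $1$. Each bucket has weight at most $2$, and there are $M\le1+w(C)$ buckets. Let $N_j$ be the contribution of bucket $j$ to $N(X)$.

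**Lemma 8.** *Let $\pi$ be obtained from $X$ by keeping only the buckets $j_1<\dots<j_m$. Then*

$$
f(\pi)\ge\frac14\sum_{h=1}^m\frac{N_{j_h}}{a+2h}.
$$

*Proof:* Fix a customer who views a nonempty set $S$ of organic products. Her revenue is at least

$$
R=\frac{\sum_{i\in S}r_iw_i}{a+w(S)}.
$$

Let $h(i)$ be the rank of the bucket of $i$ among the kept buckets. It suffices to show that $\sum_{i\in S}r_iw_i/(a+2h(i))\le4R$.

Price class $p$ has weight at most $1$ and prices below $2^{p+1}$. Summing over the classes with $2^p<2R$, the products with $r_i<2R$ have $\sum r_iw_i\le8R$. Since $a+2h(i)\ge4$, they contribute at most $2R$.

Suppose that some products have $r_i\ge2R$, and let $h_0$ be their smallest rank. Products with $r_i<R$ have rank at most $h_0$, and hence total weight at most $2h_0$. The identity $aR=\sum_{i\in S}(r_i-R)w_i$ gives

$$
\frac12\sum_{i\in S:\ r_i\ge2R}r_iw_i\le(a+2h_0)R.
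$$

These products therefore also contribute at most $2R$. $\Box$

**Putting it all together.** Keep the $m=\lceil aB\rceil$ buckets with the largest values $N_j$, or all buckets if there are fewer. By Lemma 8, the kept buckets have total value at most $4(a+2m)f(\pi)$. Moreover,

$$
\sum_{h=1}^m\frac1{a+2h}\ge\frac12\ln(1+B).
$$

Each discarded bucket is worth no more than any kept bucket, so Lemma 8 bounds its value by $8f(\pi)/\ln(1+B)$. By (6) and (8),

$$
\mathbb ER_L^{\rm med}\le64B\Big(4(a+2m)+\frac{8M}{\ln(1+B)}\Big)f(\pi)=O\Big(aB^2+\frac{\Lambda}{\log^2B}\Big)f(\pi).
$$

Choose $B=\max\{2,\lfloor(\Lambda/a)^{1/4}\rfloor\}$, and return the best of $\pi^I$ and the three candidates above.

**Theorem 3.** *P.1 has a deterministic polynomial-time algorithm with factor*

$$
O\Big(a+\frac{\log\Delta}{\log^2\big(2+(\log\Delta)/a\big)}\Big).
$$

*For $A\le\sqrt{\log\Delta}$, this is $O(\log\Delta/(\log\log\Delta)^2)$.*

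When $\mathcal S=\emptyset$, polynomially many samples of nonempty sets $L$ can replace the explicit distribution. Indeed, every customer yields at most $\Delta\xi$, and one plan earns $\xi$ from every nonempty $L$, so Lemma 9 applies.

### 5.2 Lower bound for P.1

Here we need a small alphabet.

**Fact 2** (Arora et al. 1998, Raz 1998). *For $0<\delta\le1/2$, 3SAT instances of size $n$ reduce in time $n^{O(\log(1/\delta))}$ to distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\delta$, with $|\Sigma|\le\delta^{-O(1)}$.*

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for P.1, even with $\mathcal S=\emptyset$.*

*(a) For every large constant $\Delta$, no polynomial-time algorithm has factor $c\log\Delta/(\log\log\Delta)^2$ on instances of depth at most $\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) No polynomial-time algorithm has factor $c\log k/(\log\log k)^2$ for all large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

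*Proof:* Let $K\ge4$ and $z=K^2$. Apply Fact 2 with $\delta=z^{-7}$, and put $Q=2Kz^8|\Sigma|=K^{O(1)}$.

Create $K$ layers of multiplicity $z^6$. Each cell of layer $j$ consists of $Q^{2j}$ positions. Level $j$ has $Q^{2j}$ products, each of price $Q^j$ and weight $Q^{-2j}$. A customer has level $\ell$ with probability proportional to $Q^{-\ell}$. She views a uniformly random block of layer $\ell$, and independently performs a $z$-scan of every lower layer. She views at most $Q^{2\ell-1}/K$ positions in the lower layers, and at most $Q^{2\ell+1}/K$ positions in total. Define $F_\ell$ as in Section 4.3.

Suppose that $\mathrm{val}=1$. Place all level-$j$ products in every honestly marked cell of layer $j$. A customer's scans meet a product with probability at most $K/z\le1/4$. Hence $\sum_\ell F_\ell\ge3K/8$.

Suppose now that $\mathrm{val}\le z^{-7}$, and fix a plan. Three kinds of products each contribute at most $1/K$ to $F_\ell$:

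- products of level below $\ell$, because their price is at most $Q^{\ell-1}$;
- products of level above $\ell$, because each has $r_iw_i\le Q^{-\ell-1}$;
- products of level $\ell$ viewed in lower layers, because each has $r_iw_i=Q^{-\ell}$.

The last two bounds use the position counts above.

For a product $i$ of level $j$, let $\eta_i$ be the fraction of blocks of layer $j$ that contain it. Let $x_j=\sum_iw_i\eta_i\le1$, where the sum is over level $j$. Let $Z_\ell$ be the total weight, over all $j<\ell$, of the distinct level-$j$ products that the customer views in layer $j$. This variable is independent of her block in layer $\ell$. Therefore

$$
F_\ell\le\frac3K+x_\ell\,\mathbb E\frac1{1+Z_\ell}. \tag{9}
$$

Call $i$ *common* if $\eta_i\ge1/z$. The common products of level $j$ have weight at least $x_j-1/z$. For a common product, mark one cell containing it in each block of its layer where it appears. By Lemma 3(b), the scan of that layer misses the product with probability at most $16/z$.

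The expected missed weight of common products, over all lower layers, is thus at most $16/K$. It exceeds $1/2$ with probability at most $32/K$. Outside this event,

$$
1+Z_\ell\ge\frac14+\sum_{j<\ell}x_j\ge\frac18\Big(1+\sum_{j\le\ell}x_j\Big).
$$

Summing (9) gives

$$
\sum_\ell F_\ell\le35+8\sum_\ell\frac{x_\ell}{1+x_1+\dots+x_\ell}\le35+8\ln(1+K).
$$

The gap is $\Omega(K/\log K)$, and the depth is at most $Q^{2K+1}=2^{O(K\log K)}$. For (a), choose $K=\Theta(\log\Delta/\log\log\Delta)$ so that the depth is at most $\Delta$. For (b), choose $K=\lceil\log n\rceil$, which gives $k=2^{O(K\log K)}=n^{O(\log\log n)}$. In both cases, Lemma 9 makes the distribution explicit. $\Box$

### 5.3 General choice models

Theorem 3 uses the form of MNL in an essential way. To show this, we use the following result.

**Fact 3** (Bhangale and Khot 2022, using the reduction of Austrin et al. 2011). *Fix $\varepsilon>0$. Given a symmetric distribution on pairs $(v,u)$ of vertices, with marginal $\mu$, it is NP-hard to distinguish the following cases.*

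- *Some set $I$ has $\mu(I)\ge1/7$ and $\Pr[v,u\in I]=0$.*
- *Every set $W$ has $\Pr[v,u\in W]\ge\mu(W)^4-\varepsilon$.*

This is their reduction to independent set with bias $p=1/3$. Its completeness is arbitrarily close to $p/2$. Its soundness is $\Gamma(\mu(W))-\varepsilon$, where $\Gamma(x)$ is the probability that two standard Gaussians of correlation $-p/(1-p)=-1/2$ both fall below their $x$-quantile. Reverse hypercontractivity (Borell 1982) gives $\Gamma(x)\ge x^4$.

**Theorem 5.** *Consider P.1 with $\mathcal S=\emptyset$ and with MNL replaced by a random utility model. There is an absolute constant $c>0$ such that, for every large constant $\Delta$, achieving factor $c\log\Delta$ on instances of depth at most $\Delta$ is NP-hard. This holds for models whose cardinality-constrained assortment problem is exactly solvable in polynomial time.*

*Proof:* Let $K$ be the largest integer with $2\cdot4^K\le\Delta$. Apply Fact 3 with $\varepsilon=K^{-4}$, and put $\theta=4^{-K}/2$.

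*Choice model.* Level $i\in\{1,\dots,K\}$ has $4^i$ products of price $2^i\theta^{-i}$. For each product $y$ of level $i$, there is a preference list of probability $\theta^i/4^i$. It ranks all products of lower levels first, in increasing order of level, then $y$, and then no purchase. With the remaining probability, the customer buys nothing.

Suppose that the lowest level in an assortment is $i$, and that it has $m$ products of that level. Its revenue is

$$
2^{-i}m+2^i\sum_{j=i+1}^K\theta^{j-i}\ \in\ [\,2^{-i}m,\ 2^{1-i}m\,]. \tag{10}
$$

The cardinality-constrained problem is solved by trying each level $i$ and taking as many of its products as possible.

*Browsing.* For each vertex $v$ and level $j$, create a block $(v,j)$ of $4^j$ positions. Independently of her preferences, a customer draws $\ell$ with probability proportional to $2^{-\ell}$. She draws $v\sim\mu$, and then independent vertices $u_1,u_2,\dots$ from the conditional distribution of $u$ given $v$. She views $(v,\ell)$ and the *neighbor blocks* $(u_h,j)$ with $j<\ell$ and $h\le2^{\ell-j}$. These contain at most $2\cdot4^\ell\le\Delta$ positions. Let $F_\ell$ be $2^{-\ell}$ times her expected revenue given $\ell$.

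*First case of Fact 3.* Fill $(v,j)$ with the level-$j$ products for every $v\in I$ and every $j$. Leave the other blocks empty. By (10), $\sum_\ell F_\ell\ge K/7$.

*Second case of Fact 3.* Fix a plan, and couple all levels by using the same $v,u_1,u_2,\dots$. Let $i_\ell$ be the lowest product level viewed at level $\ell$, with $i_\ell=\infty$ if no product is viewed. By (10) and the bound $m\le\min\{4^{i_\ell},2\cdot4^\ell\}$,

$$
F_\ell\le4\,\mathbb E\,2^{-|i_\ell-\ell|}.
$$

To prove $\sum_\ell F_\ell=O(1)$, it therefore suffices to show that, for each integer $s\ge0$, the expected number of levels with $|i_\ell-\ell|\le s$ is $O(s+1)$.

The sets of neighbor blocks grow with $\ell$, so their lowest product level is nonincreasing. Hence at most $2s+1$ of the levels in question have $i_\ell$ attained in a neighbor block.

For a vertex $x$, let $\tau(x)$ be the first $j$ such that the lowest level in block $(x,j)$ is within $s$ of $j$. Put $\tau(x)=\infty$ if there is none. Every remaining level in question has the form $\ell=\tau(v)+d$ with $0\le d\le K$.

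Suppose that $d>2s$ and that $\tau(u_h)\le\tau(v)$ for some $h\le2^d$. Then the customer views block $(u_h,\tau(u_h))$. It follows that $i_\ell\le\tau(v)+s<\ell-s$, so this level is not counted. It remains to bound the probability $p_d$ that no such $h$ exists. Let

$$
W=\big\{x:\ \Pr[\tau(u)\le\tau(x)\mid v=x]\le2^{-d/2}\big\}.
$$

By symmetry,

$$
\Pr[v,u\in W]\le2\Pr[v\in W,\ \tau(u)\le\tau(v)]\le2^{1-d/2}.
$$

Fact 3 now gives $\mu(W)\le2^{1-d/8}+1/K$. Consequently,

$$
p_d\le2^{1-d/8}+\frac1K+\exp(-2^{d/2}).
$$

The expected number of levels in question is at most $2(2s+1)+\sum_{d\le K}p_d=O(s+1)$. The gap is therefore $\Omega(K)=\Omega(\log\Delta)$. $\Box$

## 6. Conclusion

The unconstrained problem of Tang et al. (2024) is exactly solvable when customers view the whole page. Under partial browsing, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its best factor is $\Theta(a\log k/\log a)$ for fixed ad load and polynomially bounded position effects. For unconstrained organic products with position-independent weights, repetition gives a sublogarithmic factor and absorbs a moderate ad load. The saving in $\Delta$ does not extend to general random utility models unless $\mathrm P=\mathrm{NP}$.

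Two ranges remain open. We have not matched Theorem 1 when $A$ grows with $k$. We have also not determined the exact dependence on $A$ in P.1 when $A$ is close to $\log\Delta$.

## References

Aouad A, Segev D (2021) Display optimization for vertically differentiated locations under multinomial logit preferences. *Management Science* 67(6).

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).

Austrin P, Khot S, Safra M (2011) Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing* 7(3).

Badanidiyuru A, Vondrák J (2014) Fast algorithms for maximizing submodular functions. *SODA*.

Barre T, El Housni O, Ibn Brahim M, Lodi A, Segev D (2023) Assortment optimization with visibility constraints. arXiv:2307.13656.

Bhangale A, Khot S (2022) UG-hardness to NP-hardness by losing half. *Theory of Computing* 18(5).

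Borell C (1982) Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.

Briest P (2008) Uniform budgets and the envy-free pricing problem. *ICALP*.

Chalermsook P, Chuzhoy J, Kannan S, Khanna S (2012) Improved hardness results for profit maximization pricing problems with unlimited supply. *APPROX*.

Davis J, Gallego G, Topaloglu H (2013) Assortment planning under the multinomial logit model with totally unimodular constraint structures. Working paper.

Demaine ED, Feige U, Hajiaghayi M, Salavatipour MR (2008) Combination can be hard: Approximability of the unique coverage problem. *SIAM Journal on Computing* 38(4).

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *STOC*. arXiv:1305.1979.

El Housni O, Topaloglu H (2023) Joint assortment optimization and customization under a mixture of multinomial logit models: On the value of personalized assortments. *Operations Research* 71(4).

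El Housni O, Udwani R (2023) When location shapes choice: Placement optimization of substitutable products. arXiv:2310.08568.

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

Gallego G, Li A, Truong VA, Wang X (2020) Approximation algorithms for product framing and pricing. *Operations Research* 68(1).

Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. *Journal of the ACM* 41(5).

Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

Tang S, Cai S, Yuan J, Han K (2024) Assortment planning with sponsored products. arXiv:2402.06158.

## Appendix

The following standard sampling argument is used in Sections 4 and 5.

**Lemma 9.** *Suppose that $0\le f_L(\pi)\le\bar r$ for all plans $\pi$ and all sets $L$ in the support, and let $0<\varepsilon\le\bar r$. With probability at least $0.99$, the empirical distribution of*

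$$
O\big((\bar r/\varepsilon)^2\,k\log(|\mathcal O|+|\mathcal S|+2)\big)
$$

*independent samples of $L$ preserves $f(\pi)$ to within $\varepsilon$ for every plan. Sampling increases neither the depth nor the ad load.*

*Proof:* With $m$ samples, Hoeffding's inequality bounds the failure probability for one plan by $2\exp(-2m\varepsilon^2/\bar r^2)$. There are at most $(|\mathcal O|+|\mathcal S|+1)^k$ plans, so a union bound proves the first claim. The second claim holds because every sampled set lies in the original support. $\Box$
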